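# Attainable Cramér–Rao Bounds for Complex-Valued Independent Component Extraction: Underdetermined Mixtures with Unknown Background

Claude

*Autonomous unpublished manuscript*

## Abstract

The known Cramér–Rao bounds for Independent Component Extraction confine the background to a hyperplane. This excludes sensor noise and mixtures with more sources than sensors. We find the exact asymptotic accuracy of extraction when the background has full rank and an unknown distribution, which need not split into independent sources.

The target source has a known distribution whose tails are lighter than those of every Gaussian. The densities of the background and of the mixture must satisfy a Gaussian-type regularity condition. It holds, for example, for any bounded source observed in any bounded interference and Gaussian noise.

We prove that all information about the mixing vector is carried by the complex zeros of the moment generating function of the source. Under a non-degeneracy condition, this gives a finite local minimax bound on the excess Interference-to-Signal Ratio. We construct an estimator that attains the bound without knowing the background, provided that it is started near the true mixing vector.

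When the true background is circular Gaussian, the bound for $d$ sensors and $N$ samples is $(d-1)/(N(\kappa_B-1))$. This is the formula of the determined model, with the Fisher information replaced by the reciprocal $\kappa_B$ of a Barankin bound. For a weak source, the bound grows exponentially in the inverse signal-to-interference ratio, and we identify the exponent.

## 1. Introduction

### 1.1 Problem Statement

We observe $N$ independent samples of

$$\mathbf x=\mathbf a s+\mathbf y\in\mathbb C^d,\qquad d\ge 2. \tag{1}$$

Here $s$ is the source of interest (SOI), $\mathbf a$ is its mixing vector, and the background $\mathbf y$ is independent of $s$. Independent Component Extraction (ICE) [2] looks for a vector $\mathbf w$ such that $\mathbf w^H\mathbf x$ has a small Interference-to-Signal Ratio (ISR). It does not decompose $\mathbf y$.

Kautský, Koldovský, Tichavský and Zarzoso [1] computed the Cramér–Rao-induced bound (CRIB) for the determined case, in which $\mathbf y$ lies in a subspace of dimension $d-1$. For a circular Gaussian background, their bound is

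$$\mathrm E[\mathrm{ISR}]\ge\frac1N\,\frac{d-1}{\overline\kappa-1}, \tag{2}$$

where $\overline\kappa$ is the Fisher information of the normalized SOI. To keep the computation tractable, they treat underdetermined mixtures only through models that are determined within each block of samples.

Here the background has full rank, and its whole density is a nuisance parameter. No output $\mathbf w^H\mathbf x$ is then free of interference. In general, no output is even independent of a complementary set of outputs, so the usual ICE estimating equations are biased. We ask how much information about $\mathbf a$ remains, and whether an estimator can use all of it.

Under assumptions (A1)–(A3) of Section 2.1, with $d$ fixed and $N\to\infty$, we answer both questions.

- Theorem 1 describes all estimating functions that are unbiased regardless of the background. They are generated by exponentials whose frequencies are zeros of the moment generating function (MGF) of the SOI.
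- Theorem 2 gives the exact local minimax bound and an estimator that attains it.
- Theorem 3 evaluates the bound for the full-rank counterparts of the circular backgrounds in [1].
- Theorem 4 gives the exponential growth rate of the bound for a weak SOI in a circular Gaussian background.

### 1.2 State-of-the-Art

#### 1.2.1 Underdetermined and noisy mixtures

Underdetermined Independent Component Analysis (ICA) assumes that all sources are mutually independent. Its identifiability is studied in [5], and [6] gives finite-sample guarantees in Gaussian noise. Noise with an unknown distribution but independent coordinates is treated in [7]. Our background need not have either structure.

#### 1.2.2 Performance bounds

The analysis of [1] was continued in [3], [4], again for blockwise determined mixtures. For square ICA with unknown source densities, the semiparametric theory and efficient estimators are given in [8], [9].

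For general mixture models, the efficient score is known to be a projection onto the functions that have zero conditional mean given the latent variable [10]; see also [11]. This description does not identify those functions. Nor does it say whether the information is positive or whether the bound can be attained. To our knowledge, these questions have not been answered for (1).

#### 1.2.3 Zeros and estimating functions

It is classical that a zero of a Fourier transform gives an exponential whose mean vanishes under every shift. The closest use of this fact in source separation is by Xiao et al. [12]. They employ such functions, including those from complex and multiple zeros, in information calculations for an overcomplete ICA model.

Efficiency requires the converse, namely that these exponentials generate every unbiased function. For compactly supported convolution kernels and locally uniform convergence, this is the spectral synthesis theorem of Schwartz and Malgrange [13]. In a Gaussian-weighted norm, it becomes a problem of the type posed by Newman and Shapiro [14]. Belov and Borichev [15] showed that, in the Fock space of one variable, the answer is negative in general and positive under additional restrictions. Theorem 1 is a positive result of this kind in several variables, for the weights that arise from (1).

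Our estimator uses the regularized method of moments of Carrasco and Florens [16]. Theorem 1 is what makes it efficient.

Section 2 derives the general bound and the estimator. Section 3 treats circular backgrounds, Section 4 discusses special cases, and Section 5 concludes. Two proofs are given in the appendices.

### 1.3 Nomenclature

The symbols $\cdot^T$, $\cdot^H$ and $\cdot^*$ stand for the transpose, the conjugate transpose and the conjugate. Sample means are written $\hat{\mathrm E}$. Scalars $c$ and $C$ are positive constants that may change between formulas.

Let $D=2d$, and let $X,Y\in\mathbb R^D$ be the real representations of $\mathbf x,\mathbf y$. We identify $s$ with a vector in $\mathbb R^2$, so that $X=As+Y$, where $A$ is the real matrix of $s\mapsto\mathbf as$. The dot product is bilinear, also for complex vectors. Put

$$M_s(\tau)=\mathrm E\,e^{\tau\cdot s}\quad(\tau\in\mathbb C^2),\qquad M(t)=M_s(A^Tt)\quad(t\in\mathbb C^D).$$

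The MGFs of $X$ and $Y$ satisfy $M_X=M\,M_Y$. A distribution is *circular* if it is invariant under multiplication by unimodular scalars.

## 2. Underdetermined Mixing

### 2.1 Statistical Model

Call a positive density on $\mathbb R^D$ *Gaussian-like* if it equals $e^{-V-R}$, where $V$ is twice continuously differentiable and

$$cI\preceq\nabla^2V\preceq CI,\qquad |R(x)-R(x')|\le C(1+\|x-x'\|).$$

We make the following assumptions.

- **(A1)** The distribution of $s$ is known. It has zero mean and unit variance, and $\mathrm E\,e^{\lambda|s|^2}<\infty$ for every $\lambda>0$.
- **(A2)** The densities $q$ of $Y$ and $p$ of $X$ are Gaussian-like. The density $q$ has finite Fisher information, that is, $\sqrt q\in H^1(\mathbb R^D)$.
- **(A3)** The zero sets of $M$ and $M_Y$ have no common irreducible component.

Adding an independent bounded vector preserves the Gaussian-like property, because $V(x-b)-V(x)$ is Lipschitz in $x$, uniformly over bounded $b$. Hence, for a bounded SOI, (A2) is a condition on $q$ alone. It holds whenever $\mathbf y$ is an arbitrary bounded vector plus independent nonsingular Gaussian noise.

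For these last backgrounds, (A1) and (A2) also cover the generalized Gaussian sources of [1] with shape parameter greater than one. Up to a bounded factor, their densities are strongly log-concave. Adding Gaussian noise preserves this property and bounds the Hessian from above.

Assumption (A3) prevents the background from containing a copy of the SOI, or of a factor of it, with the same mixing vector. It holds, for instance, if $\mathbf y$ consists of Gaussian noise and finitely many independent bounded sources whose mixing vectors are not parallel to $\mathbf a$. Indeed, none of the factors of $M_Y$ then vanishes identically on any affine space $\{A^Tt=\tau\}$.

### 2.2 Indeterminacies

Order the sensors so that $a_1\ne0$. The real parameter $\theta$ consists of the real and imaginary parts of $\mathbf a$. If $s$ is circular, the phase of $\mathbf a$ has no effect on the data, and we fix it by taking $a_1$ real.

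The background may contain other sources distributed like $s$. As in [1], the analysis is therefore local, and an estimator must be told approximately where the SOI is.

### 2.3 Interference-to-Signal Ratio

Let $\mathbf C=\mathrm E[\mathbf x\mathbf x^H]$. Then

$$1+\mathrm{ISR}(\mathbf w)=\frac{\mathbf w^H\mathbf C\mathbf w}{|\mathbf w^H\mathbf a|^2},$$

which is smallest at $\mathbf w\propto\mathbf C^{-1}\mathbf a$. Write $\mathrm{ISR}_{\min}=1/S$. We measure accuracy by the relative excess

$$\Delta(\mathbf w)=\frac{\mathrm{ISR}(\mathbf w)-\mathrm{ISR}_{\min}}{1+\mathrm{ISR}_{\min}}.$$

In the determined model, $\Delta$ is the ISR itself.

Fix a matrix $\mathbf T$ with $\mathbf T\mathbf C\mathbf T^H=\mathbf I$ and $\mathbf T\mathbf a=\alpha\mathbf e_1$, $\alpha>0$. Then $\alpha^2=S/(1+S)$, and

$$\mathbf T\mathbf y=[n;\mathbf z],\qquad \mathbf T\mathbf x=[\xi;\mathbf z],\qquad \xi=\alpha s+n. \tag{3}$$

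Thus $\xi$ is the normalized output of the best beamformer. If $\mathbf T^{-H}\mathbf w\propto[1;\mathbf h]$, then $\Delta(\mathbf w)=\|\mathbf h\|^2$.

For a nearby mixing vector $\mathbf a'$, define $\mathbf g$ by $\mathbf T\mathbf a'\propto[1;\mathbf g]$. A small change of the model moves the $\mathbf h$-coordinate of the best beamformer, to first order, by

$$\delta\mathbf h=\delta\mathbf g-\delta\,\mathrm E[\mathbf F],\qquad \mathbf F=\mathbf z\,\xi^*. \tag{4}$$

### 2.4 Fisher Information Matrix

Let $k$ be a bounded function with bounded gradient and $\mathrm E\,k(Y)=0$. Consider the models with parameter $\theta+\varepsilon b$ and background density $(1+\varepsilon k)q$.

Because $\sqrt q\in H^1$, the joint law of $(s,X)$ is differentiable in quadratic mean along these paths, and jointly in any finite number of them. This property passes to $X$, and the score becomes its conditional expectation given $X$ [17, Sec. 25.5]. The score is therefore

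$$b^T\dot\ell+\mathrm E[k(Y)\mid X],\qquad b^T\dot\ell=-\mathrm E[\nabla\log q(Y)\cdot A_bs\mid X], \tag{5}$$

where $A_b$ is the derivative of $A$ in the direction $b$.

Among the zero-mean functions in $L^2(p)$, the orthogonal complement of the background scores is

$$\mathcal U=\{f\in L^2(p):\ \mathrm E[f(X)\mid Y]=0\}.$$

Let $\Pi$ be the orthogonal projection onto $\mathcal U$, applied entrywise to real and imaginary parts. The efficient score and the efficient Fisher information matrix are

$$\tilde\ell=\Pi\dot\ell,\qquad \mathbf J=\mathrm E[\tilde\ell\tilde\ell^T].$$

For $j\ge0$, let $Z_j$ be the set of $t\in\mathbb C^D$ such that $\lambda\mapsto M(\lambda t)$ has a zero of order at least $j+1$ at $\lambda=1$. Define

$$f_{t,j}(X)=(t\cdot X)^je^{t\cdot X},\qquad t\in Z_j. \tag{6}$$

Differentiating $\mathrm E[e^{\lambda t\cdot X}\mid Y]=M(\lambda t)e^{\lambda t\cdot Y}$ in $\lambda$ shows that $\mathrm E[f_{t,j}\mid Y]=0$.

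**Theorem 1.** *Assume (A1) and (A2). The real and imaginary parts of the functions (6) span a dense subspace of $\mathcal U$. A function $g\in L^2(p)$ is orthogonal to $\mathcal U$ if and only if $\mathrm E[g(X)e^{t\cdot X}]/M(t)$ extends to an entire function.*

The proof is in Appendix A.

The theorem expresses $\mathbf J$ through MGFs. Enumerate the functions (6) as $f_1,f_2,\dots$, with $t$ running through a countable dense subset of each $Z_j$. Let $\boldsymbol\Gamma_m$ be the matrix with entries $\mathrm E[f_lf_{l'}^*]$, $l,l'\le m$. Let $\mathbf D_m$ have the rows $\mathrm E[f_l\dot\ell^T]$, $l\le m$. Then

$$\mathbf J=\lim_{m\to\infty}\mathbf D_m^H\boldsymbol\Gamma_m^{+}\mathbf D_m, \tag{7}$$

where $^+$ is the pseudoinverse. For functions with $j=0$, the entries of $\boldsymbol\Gamma_m$ are $M_X(t_l+t_{l'}^*)$, and the rows of $\mathbf D_m$ are $M_Y(t_l)\,\partial_\theta M(t_l)$. For $j>0$, one takes radial derivatives of these expressions.

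**Proposition 1.** *Under (A1)–(A3), $\mathbf J$ is nonsingular.*

*Proof.* We begin with a uniqueness fact. Suppose that two zero-mean variables satisfy the tail condition in (A1), and that the ratio of their MGFs is entire and has no zeros. Then they have the same distribution.

To see this, restrict the ratio to a complex line through the origin, where it equals $e^h$ with $h$ entire. Both MGFs are bounded by $e^{o(r^2)}$ on the circle of radius $r$, so the Nevanlinna characteristic of $e^h$ is $o(r^2)$. Hence $h$ is affine. Since $h(0)=h'(0)=0$, the ratio is one.

Now suppose that $b^T\mathbf Jb=0$ with $b\ne0$, and let $\mathbf b\in\mathbb C^d$ be the corresponding change of $\mathbf a$. Put $\dot M(t)=\nabla M_s(A^Tt)\cdot A_b^Tt$. By Theorem 1, $M$ divides

$$\mathrm E[b^T\dot\ell\,e^{t\cdot X}]=\dot M(t)M_Y(t).$$

By (A3), $\dot M/M$ is holomorphic outside an analytic set of codimension at least two. It is therefore entire.

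If $\mathbf b$ is not parallel to $\mathbf a$, the map $t\mapsto(A^Tt,A_b^Tt)$ is onto $\mathbb C^4$. Then $\nabla M_s/M_s$ is entire, and so $M_s$ has no zeros. The uniqueness fact gives $s=0$, a contradiction.

If $\mathbf b=\mu\mathbf a$, let $M_\vartheta$ be the MGF of $e^{\vartheta\mu}s$ for real $\vartheta$. The ratio $\partial_\vartheta M_\vartheta/M_\vartheta$ is entire. Integrating in $\vartheta$ shows that $M_\vartheta/M_0$ is entire and has no zeros. Thus $e^{\vartheta\mu}s$ is distributed as $s$ for all $\vartheta$. This forces $\mu$ to be imaginary and $s$ to be circular, and that direction was removed in Section 2.2. ∎

### 2.5 Cramér–Rao-induced Bound

Define

$$\mathbf K=\partial_\theta\mathbf g-\mathrm E[\mathbf F\tilde\ell^T],\qquad \boldsymbol\phi=\mathbf K\mathbf J^{-1}\tilde\ell-(\mathbf F-\Pi\mathbf F),$$

and

$$\boxed{\,B=\mathrm E\|\boldsymbol\phi\|^2=\mathrm E\|\mathbf F-\Pi\mathbf F\|^2+\mathrm{tr}(\mathbf K\mathbf J^{-1}\mathbf K^H).\,} \tag{8}$$

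We state the bound in local minimax form, so that it also applies to biased estimators. Let $\mathrm E_{N,b,k}$ denote expectation for $N$ samples from the model of Section 2.4 with $\varepsilon=N^{-1/2}$, where $\Delta$ is evaluated in that model. The risk of a sequence of estimators is

$$\mathcal R(\hat{\mathbf w})=\sup_{T<\infty}\ \sup_{\mathcal I\text{ finite}}\ \liminf_{N\to\infty}\ \max_{(b,k)\in\mathcal I}\mathrm E_{N,b,k}\min\{T,N\Delta(\hat{\mathbf w})\}.$$

**Theorem 2.** *Assume (A1)–(A3).*

1. *Every sequence of estimators satisfies $\mathcal R(\hat{\mathbf w})\ge B$.*
2. *There is a neighborhood $\Theta_0$ of $\theta$, depending on the true distribution, with the following property. Let $\Theta\subset\Theta_0$ be compact and contain $\theta$ in its interior. The estimator of Section 2.6, which uses only the data, $\Theta$ and the distribution of $s$, satisfies*
$$\hat\theta-\theta=\mathbf J^{-1}\hat{\mathrm E}[\tilde\ell]+o_P(N^{-1/2}),\qquad \hat{\mathbf h}=\hat{\mathrm E}[\boldsymbol\phi]+o_P(N^{-1/2}), \tag{9}$$
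*and $\mathcal R(\hat{\mathbf w})=B$.*

*Proof of part 1.* Let $\sigma$ be the score (5). Since $\Pi\sigma=b^T\tilde\ell$,

$$\mathrm E[\boldsymbol\phi\,\sigma]=\mathbf Kb-\mathrm E[\mathbf F\sigma]+\mathrm E[\mathbf F\tilde\ell^T]b=(\partial_\theta\mathbf g)b-\mathrm E[\mathbf F\sigma].$$

By (4), this is the derivative of the optimal $\mathbf h$ along the path.

The closed span of the scores contains $\tilde\ell$ and every zero-mean function orthogonal to $\mathcal U$. As $\mathrm E\,\mathbf F=\mathbf 0$, it contains the real and imaginary parts of the entries of $\boldsymbol\phi$. Hence $\boldsymbol\phi$ is the efficient influence function of $\mathbf h$.

The local asymptotic minimax theorem [17, Thms. 8.11 and 25.21] now applies. It states that, for a bowl-shaped loss, the local minimax risk is at least the expected loss of a centered Gaussian vector with the covariance of the efficient influence function.

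Let $\mathbf h_N$ be the optimal coordinate in the perturbed model. Uniformly in $\hat{\mathbf w}$,

$$\min\{T,N\Delta(\hat{\mathbf w})\}=\min\{T,N\|\hat{\mathbf h}-\mathbf h_N\|^2\}+o(1). \tag{10}$$

Apply the theorem to the loss $\min\{T,\|\cdot\|^2\}$ and let $T\to\infty$. ∎

### 2.6 An Efficient Estimator

The linear map

$$W_\theta\mathbf x=[\,x_1/a_1;\ \mathbf x_{2:d}-\mathbf a_{2:d}\,x_1/a_1\,]$$

sends $\mathbf a$ to $\mathbf e_1$. Enumerate pairs $(t_l,j_l)$ as in (7), but for the mixing vector $\mathbf e_1$. These pairs depend only on the distribution of $s$. Let $\mathbf m(\theta,\mathbf x)\in\ell^2$ list the real and imaginary parts of

$$\exp(-l-\|t_l\|^3-j_l^2)\,f_{t_l,j_l}(W_\theta X),\qquad l=1,2,\dots$$

Write $\hat{\mathbf m}(\theta)=\hat{\mathrm E}[\mathbf m(\theta,\mathbf x)]$. The estimator has four steps.

1. Let $\tilde\theta$ minimize $\|\hat{\mathbf m}\|$ over $\Theta$.
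2. At $\tilde\theta$, compute $\hat{\mathbf D}=\partial_\theta\hat{\mathbf m}$ and $\hat\Xi=(\hat{\mathrm E}[\mathbf m\mathbf m^T]+N^{-1/8}I)^{-1}$.
3. Put $\hat\theta=\tilde\theta-(\hat{\mathbf D}^T\hat\Xi\hat{\mathbf D})^{-1}\hat{\mathbf D}^T\hat\Xi\,\hat{\mathbf m}(\tilde\theta)$.
4. For each entry $g$ of $\mathbf x\mathbf x^H$, estimate $\mathrm E\,g$ by $\hat{\mathrm E}[g]-\hat{\mathrm E}[g\,\mathbf m(\tilde\theta,\mathbf x)]^T\hat\Xi\,\hat{\mathbf m}(\hat\theta)$. This gives $\hat{\mathbf C}$. Return $\hat{\mathbf w}=\hat{\mathbf C}^{-1}\hat{\mathbf a}$.

*Proof of part 2 of Theorem 2.* We have $|\zeta^je^\zeta|\le j!\,e^{2|\zeta|}$. By Cauchy's estimates, the $\ell^2$ norms of $\mathbf m$ and of its first two $\theta$-derivatives are at most $C\exp(C\|X\|^{3/2})$, locally uniformly in $\theta$. By (A2), this envelope has finite moments of all orders.

Define $\mathcal L:L^2(p)\to\ell^2$ by $\mathcal Lg=\mathrm E[g\,\mathbf m(\theta,\mathbf x)]$, at the true $\theta$. Theorem 1 says that

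$$\ker\mathcal L=\mathcal U^\perp. \tag{11}$$

For every $\theta'$, the vector $\mathbf m(\theta',\mathbf x)$ has zero mean in the model with parameter $\theta'$. Differentiating this identity gives $\mathbf D:=\mathrm E[\partial_\theta\mathbf m]=-\mathcal L\dot\ell$. By (11) and Proposition 1, $\mathbf D$ is injective. Hence $\|\mathrm E\,\mathbf m(\theta',\mathbf x)\|\ge c\|\theta'-\theta\|$ on a small ball $\Theta_0$.

The uniform law of large numbers for $\partial_\theta\mathbf m$ and the definition of $\tilde\theta$ give

$$(c-o_P(1))\|\tilde\theta-\theta\|\le\|\hat{\mathbf m}(\tilde\theta)-\hat{\mathbf m}(\theta)\|\le2\|\hat{\mathbf m}(\theta)\|=O_P(N^{-1/2}).$$

Consequently, the sample moments computed at $\tilde\theta$ in steps 2 and 4 have errors $O_P(N^{-1/2})$ in Hilbert–Schmidt norm. Put $\Xi=(\mathcal L\mathcal L^*+N^{-1/8}I)^{-1}$, where $\mathcal L^*$ is the adjoint. Then $\|\Xi\|\le N^{1/8}$ and $\|\hat\Xi-\Xi\|=O_P(N^{-1/4})$. By (11) and the spectral theorem, $\Pi_N=\mathcal L^*\Xi\mathcal L$ converges strongly to $\Pi$.

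Fix $g\in L^2(p)$. Suppose that $\hat{\mathbf v}=\mathcal Lg+O_P(N^{-1/2})$ and $\theta'=\theta+O_P(N^{-1/2})$. Taylor's formula gives $\hat{\mathbf m}(\theta')=\hat{\mathbf m}(\theta)+\mathbf D(\theta'-\theta)+O_P(N^{-1})$. Therefore

$$
\begin{aligned}
\hat{\mathbf v}^T\hat\Xi\,\hat{\mathbf m}(\theta')
&=\hat{\mathrm E}[\Pi_Ng]-\mathrm E[(\Pi_Ng)\dot\ell^T](\theta'-\theta)+o_P(N^{-1/2})\\
&=\hat{\mathrm E}[\Pi g]-\mathrm E[g\tilde\ell^T](\theta'-\theta)+o_P(N^{-1/2}).
\end{aligned}\tag{12}
$$

The second equality holds because $\Pi_Ng-\Pi g$ is a nonrandom function with zero mean and vanishing variance.

Apply (12) to the entries of $\dot\ell$, with $\hat{\mathbf v}$ the columns of $-\hat{\mathbf D}$. Since $\hat{\mathbf D}^T\hat\Xi\hat{\mathbf D}\to\mathbf J$ in probability, the first expansion in (9) follows.

Next apply (12) to an entry $g$ of $\mathbf x\mathbf x^H$. The error in step 4 is

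$$\hat{\mathrm E}[g-\mathrm Eg-\Pi g]+\mathrm E[g\tilde\ell^T]\mathbf J^{-1}\hat{\mathrm E}[\tilde\ell]+o_P(N^{-1/2}).$$

Substitution into (4) gives the second expansion in (9).

By Le Cam's third lemma, $\sqrt N(\hat{\mathbf h}-\mathbf h_N)$ has the same centered Gaussian limit under every $(b,k)$. The mean squared norm of this limit is $B$, so (10) gives $\mathcal R(\hat{\mathbf w})=B$. ∎

## 3. Circular Backgrounds

In [1], the residual $n$ in (3) is zero. We now let it be Gaussian noise independent of $\mathbf z$. This describes the true distribution only. The estimator does not know it, and the background may still be perturbed in every direction.

Consider estimating a shift $\mu\in\mathbb C$ from a single observation of $\xi+\mu$. The Barankin bound [18] at $\mu=0$ is the least variance of an estimator that is unbiased for every shift:

$$\beta=\min\{\mathrm E|e(\xi)|^2:\ \mathrm E\,e(\xi+\mu)=\mu\ \text{ for all }\mu\in\mathbb C\},\qquad \kappa_B=1/\beta. \tag{13}$$

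Let $\boldsymbol\psi=-\partial\log p_{\mathbf z}/\partial\mathbf z^*$, and let $\omega_2,\dots,\omega_d$ be the eigenvalues of $\boldsymbol\kappa_{\mathbf z}=\mathrm E[\boldsymbol\psi\boldsymbol\psi^H]$.

**Theorem 3.** *Assume (A1) and (A2). Suppose that $n$ is zero-mean Gaussian, $\mathbf z$ is circular, and they are independent. Then (A3) holds, $\kappa_B>1$, and*

$$B=\sum_{j=2}^d\left(\frac1{\kappa_B}+\frac1{\kappa_B(\kappa_B-1)\,\omega_j}\right). \tag{14}$$

*In particular, if $\mathbf y$ is circular Gaussian with any nonsingular covariance, then*

$$\boxed{\,B=\frac{d-1}{\kappa_B-1}.\,} \tag{15}$$

*Proof.* In the coordinates (3), the zeros of $M$ involve only the variables dual to $\xi$. The zeros of $M_Y$ involve only those dual to $\mathbf z$. This proves (A3).

By independence, $\mathcal U=\mathcal U_\xi\otimes L^2(p_{\mathbf z})$, where $\mathcal U_\xi=\{u(\xi):\mathrm E[u(\xi)\mid n]=0\}$. The Gaussian location family is complete. Hence $u\in\mathcal U_\xi$ if and only if $\mathrm E\,u(\xi+\mu)=0$ for all $\mu$.

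The estimators in (13) are therefore the functions $\xi-u(\xi)$ with $\mathrm{Re}\,u,\mathrm{Im}\,u\in\mathcal U_\xi$. With $f=\Pi\xi$, we obtain

$$\mathrm E|\xi-f|^2=\beta,\qquad \mathrm E|f|^2=1-\beta.$$

Take a direction $b$ and put $\dot{\mathbf g}=(\partial_\theta\mathbf g)b$. Its score is a function of $\xi$ plus $2\,\mathrm{Re}(\boldsymbol\psi^H\dot{\mathbf g}\,\mathrm E[\alpha s\mid\xi])$. Since $\mathrm E[n\mid\xi]$ is orthogonal to $\mathcal U$, we have $\Pi\,\mathrm E[\alpha s\mid\xi]=f$. Thus

$$b^T\tilde\ell=u_b(\xi)+2\,\mathrm{Re}(\boldsymbol\psi^H\dot{\mathbf g}\,f),$$

where $u_b$ depends only on the change of the first entry of $\mathbf T\mathbf a$. Proposition 1 implies that $f\ne0$, so $\beta<1$.

Integration by parts gives $\mathrm E\boldsymbol\psi=\mathbf 0$, $\mathrm E[\mathbf z\boldsymbol\psi^H]=\mathbf I$ and $\mathrm E[\mathbf z\boldsymbol\psi^T]=\mathbf 0$. Circularity gives $\mathrm E\mathbf z=\mathbf 0$ and $\mathrm E[\boldsymbol\psi\boldsymbol\psi^T]=\mathbf 0$. It follows that

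$$(\partial_\theta\mathbf g)\mathbf J^{-1}\tilde\ell=\frac{\boldsymbol\kappa_{\mathbf z}^{-1}\boldsymbol\psi f^*}{1-\beta}.$$

Indeed, the entries of the right-hand side lie in the span of $\tilde\ell$, and its correlation with $b^T\tilde\ell$ is $\dot{\mathbf g}$.

Also, $\Pi\mathbf F=\mathbf zf^*$ and $\mathrm E[\mathbf F\tilde\ell^T]b=(1-\beta)\dot{\mathbf g}$. Hence $\mathbf K=\beta\,\partial_\theta\mathbf g$, and (8) becomes

$$B=(d-1)\beta+\frac{\beta^2}{1-\beta}\,\mathrm{tr}\,\boldsymbol\kappa_{\mathbf z}^{-1}.$$

This is (14).

If $\mathbf y$ is circular Gaussian, then $\mathbf T\mathbf y$ has the diagonal covariance $\mathbf I-\alpha^2\mathbf e_1\mathbf e_1^H$. The hypotheses hold with all $\omega_j=1$, which gives (15). ∎

## 4. Discussion

### 4.1 Comparison with the determined model

A receiver that knows the background to be circular Gaussian can treat $\xi$ as the source of a determined mixture. Its bound is (2), with the Fisher information $\overline\kappa_\xi$ of $\xi$. The Cramér–Rao inequality applied to (13) gives $\kappa_B\le\overline\kappa_\xi$. For a circular $\xi$, the cost of not knowing the background is thus exactly the passage from the Cramér–Rao bound to the Barankin bound in a scalar location problem.

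For a circular non-Gaussian background, the $j$th term of the bound in [1] is

$$\frac{\omega_j}{\overline\kappa\omega_j-1}=\frac1{\overline\kappa}+\frac1{\overline\kappa(\overline\kappa\omega_j-1)}.$$

If $\omega_j>1$, this stays finite as $\overline\kappa\to1$. In contrast, (14) diverges as $\kappa_B\to1$ for any fixed $\omega_j$. Non-Gaussianity of $\mathbf z$ no longer compensates for a nearly Gaussian output.

### 4.2 Weak SOI

Let $r_0=\min\{\|\tau\|:\tau\in\mathbb C^2,\ M_s(\tau)=0\}$. The proof of Proposition 1 shows that such zeros exist.

**Theorem 4.** *Fix a source satisfying (A1), and let the background be circular Gaussian. Then*

$$\lim_{S\to0}\ S\log\frac1{\kappa_B-1}=\frac{r_0^2}{2}.$$

The proof is in Appendix B. Whenever (A2) holds, in particular for every bounded source, (15) gives

$$B=(d-1)\exp\left(\frac{r_0^2+o(1)}{2S}\right),\qquad S\to0.$$

### 4.3 QPSK source

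Let $s$ be uniform on $(\pm1\pm i)/\sqrt2$, and let the background be circular Gaussian. The real and imaginary parts of $\xi$ are independent. Averaging an estimator of $\mathrm{Re}\,\mu$ over $\mathrm{Im}\,\xi$ preserves unbiasedness and does not increase the variance. Thus (13) reduces to a real symbol $\pm\sqrt S$ observed in noise with the standard normal density $\gamma$.

The unbiased estimators of zero are the functions satisfying $u(x+2\sqrt S)=-u(x)$. Put $v(x)=u(x+\sqrt S)$. The correlation of $u$ with the observation is $\sqrt S\int v\gamma$, and its variance is $\int v^2\gamma$. Folding these integrals onto one interval and applying the Cauchy–Schwarz inequality gives $1-\beta=SQ(S)/(1+S)$, where

$$Q(S)=\int_0^{2\sqrt S}\frac{\big(\sum_{k\in\mathbb Z}(-1)^k\gamma(x+2k\sqrt S)\big)^2}{\sum_{k\in\mathbb Z}\gamma(x+2k\sqrt S)}\,dx.$$

Therefore

$$B=(d-1)\left(\frac{1+S}{S\,Q(S)}-1\right).$$

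Poisson summation gives $Q(S)\sim2e^{-\pi^2/(4S)}$ as $S\to0$. This agrees with Theorem 4, since $r_0=\pi/\sqrt2$. The value of $B/(d-1)$ is about $10.9$ at $S=1$, and about $2.9\cdot10^{11}$ at $S=0.1$.

For comparison, let $x=\sqrt2\,\mathrm{Re}\,\xi$ have score function $\psi$. We have $\mathrm E(\psi-x)^2=\overline\kappa_\xi-1$, $\mathrm Ex^4=3-2\alpha^4$ and $\mathrm Ex^6\le15$. The Cauchy–Schwarz inequality for $\psi-x$ and $x^3-x\,\mathrm Ex^4$ yields

$$\frac1{\overline\kappa_\xi-1}\le\frac{15}4\left(1+\frac1S\right)^4.$$

At $S=0.1$, this is below $6\cdot10^4$. Knowing that the background is Gaussian then lowers the asymptotic bound by a factor of more than a million.

### 4.4 Vanishing noise

The determined bound need not be recovered as $S\to\infty$. Let $\mathrm{Re}\,s$ and $\mathrm{Im}\,s$ be independent, each with density $p_0(x)\propto(1-x^2/c^2)_+^6$ and variance $1/2$. Then $\overline\kappa=I_1/2$, where $I_1=\int p_0'^2/p_0$.

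The score $\psi_0=-p_0'/p_0$ has a positive third derivative. Hence $\int p_0'p_0'''/p_0=\int\psi_0'''p_0>0$, and so

$$I_3:=\min_{\lambda\in\mathbb R}\int\frac{(p_0'+\lambda p_0''')^2}{p_0}<I_1.$$

We now use Bhattacharyya's argument. Differentiate the constraint in (13) once and three times along each real axis, and apply the Cauchy–Schwarz inequality. Convolution with the noise can only decrease the integrals that appear. This gives $\beta\ge2\alpha^2/I_3$, whence

$$\limsup_{S\to\infty}\kappa_B\le I_3/2<\overline\kappa.$$

For this source, (15) stays strictly above the constant in (2), even in the limit of vanishing noise. Here $N\to\infty$ is taken before $S\to\infty$.

## 5. Conclusions

Under (A1)–(A3), independence of a single source suffices for extraction with an excess ISR of order $1/N$, even when the background has full rank and an unknown distribution. The best constant is (8), and it is attained by moment equations placed at the complex zeros of the MGF of the source. For a circular Gaussian background, the Barankin bound takes the role that the Fisher information has in the determined model.

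The results are local and asymptotic, and the estimator uses the distribution of the SOI. We have not studied its finite-sample behavior. Efficient estimation when both distributions are unknown is not covered, nor are heavier-tailed sources and backgrounds.

## Appendix A: Proof of Theorem 1

The Laplace transform turns the theorem into a statement about entire functions. A function $G=MH$ may have finite norm although $H$ is too large to be the transform of a background score. We replace $H(t)$ by a damped version of $H(\rho t)$ and show that the products with $M$ stay bounded in norm as $\rho\uparrow1$. Lemma 2 controls the effect of clusters of zeros of $M$ on this dilation.

### A.1 The Laplace transform

For a Gaussian-like density $p=e^{-V-R}$, let $V^\star$ be the convex conjugate of $V$. Put

$$x_u=\nabla V^\star(2u),\qquad \varphi_p(u)=V^\star(2u)-R(x_u).$$

The Hessian of the first term of $\varphi_p$ lies between $cI$ and $CI$. The increments of the second term are at most $C(1+\|u-u'\|)$. For complex $t$, write $\varphi_p(t)=\varphi_p(\mathrm{Re}\,t)$. Let $\mathcal F_p$ be the space of entire functions with

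$$\|G\|_p^2=\int_{\mathbb C^D}|G|^2e^{-\varphi_p}<\infty.$$

**Lemma 1.** *The map $g\mapsto G$, $G(t)=\int g(x)e^{t\cdot x}p(x)\,dx$, is a bijection from complex $L^2(p)$ onto $\mathcal F_p$, and the two norms are equivalent. Moreover, $\varphi_p(u)=\log\int e^{2u\cdot x}p(x)\,dx+O(1)$.*

*Proof.* The quantity $V(x)+V^\star(2u)-2u\cdot x$ lies between two positive multiples of $\|x-x_u\|^2$. Hence

$$ce^{-C\|x-x_u\|^2}\le e^{2u\cdot x-\varphi_p(u)}p(x)\le Ce^{-c\|x-x_u\|^2}.$$

Integration in $x$ proves the last claim. Since $u\mapsto x_u$ is bi-Lipschitz, integration in $u$ shows that $\int e^{2u\cdot x-\varphi_p(u)}du$ is comparable to $1/p(x)$. By Plancherel's theorem,

$$\|G\|_p^2=(2\pi)^D\int|g(x)p(x)|^2\int e^{2u\cdot x-\varphi_p(u)}\,du\,dx,$$

which is comparable to $\int|g|^2p$.

Conversely, let $G\in\mathcal F_p$. The submean inequality shows that $\int|G(u+iv)|^2dv$ is locally bounded in $u$. The Paley–Wiener theorem for tubes [19, Ch. III] states that such a function is the Laplace transform of a function, which we write as $gp$. The same identity then gives $g\in L^2(p)$. ∎

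By (A1), $\log|M(t)|\le o(\|t\|^2)$, and $M\ge1$ on $\mathbb R^D$. Since $M_X=MM_Y$, Lemma 1 gives

$$\varphi_p(t)-\varphi_q(t)=o(\|t\|^2),\qquad\|t\|\to\infty. \tag{16}$$

### A.2 A Lipschitz majorant

**Lemma 2.** *Fix $L\ge1$. Let $f$ be entire on $\mathbb C$, with $f(0)=1$ and $\log|f|<E$ on $|\lambda|\le8r$, where $r\ge4$ and $1<E\le r^2$. Let $\Lambda_\mu(\varrho)$ be the mean of $\log|f|$ over the circle $|\lambda-\mu|=\varrho$, and put*

$$U(\mu)=\max_{1\le\varrho\le r/4}\big[\Lambda_\mu(\varrho)-L\varrho^2\big].$$

*On $|\mu|\le r$, we have $U\ge\log|f|-L$, and $U$ is Lipschitz with constant $C_L\sqrt E$.*

*Proof.* The first claim is the submean inequality with $\varrho=1$.

Let $\zeta$ run over the zeros of $f$ in $|\zeta|\le4r$, with multiplicity. By Jensen's formula, there are at most $2E$ of them. Write $f=e^h\prod(\lambda-\zeta)$ in that disc. Landau's lemma [20, Sec. 3.9] states that $|h'|\le CE/r$ on $|\lambda|\le2r$. Furthermore,

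$$\Lambda_\mu(\varrho)=\mathrm{Re}\,h(\mu)+\sum_\zeta\log\max\{\varrho,|\mu-\zeta|\}. \tag{17}$$

In particular, $U$ is continuous.

Fix $\mu$, and let $\varrho_0$ attain the maximum. Let $\nu(\varrho)$ count the $\zeta$ with $|\zeta-\mu|\le\varrho$. If $\varrho_0\le\varrho\le r/(4e)$, then (17) and maximality give

$$\nu(\varrho)\le\Lambda_\mu(e\varrho)-\Lambda_\mu(\varrho)\le\Lambda_\mu(e\varrho)-\Lambda_\mu(\varrho_0)\le Le^2\varrho^2.$$

If $\varrho>r/(4e)$, then $\nu(\varrho)\le2r^2\le32e^2\varrho^2$. So $\nu(\varrho)\le C_L\varrho^2$ for all $\varrho\ge\varrho_0$.

The $j$th zero in order of distance from $\mu$ therefore satisfies $\max\{\varrho_0,|\mu-\zeta|\}\ge\sqrt{j/C_L}$. Summing over at most $2E$ zeros gives

$$\sum_\zeta\frac1{\max\{\varrho_0,|\mu-\zeta|\}}\le C_L\sqrt E.$$

Also, $E/r\le\sqrt E$. By (17), as $\mu'\to\mu$,

$$U(\mu')-U(\mu)\ge\Lambda_{\mu'}(\varrho_0)-\Lambda_\mu(\varrho_0)\ge-(C_L\sqrt E+o(1))|\mu'-\mu|.$$

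Thus the lower Dini derivatives of the continuous function $U$ along every segment are at least $-C_L\sqrt E$. Traversing each segment in both directions proves the Lipschitz bound. ∎

### A.3 Completion of the proof

Let $g\in L^2(p)$ have the transform $G$, and write $\varphi=\varphi_p$.

**Step 1: orthogonality to (6) implies divisibility.** Suppose that $\mathrm E[gf_{t,j}]=0$ for all $j$ and all $t\in Z_j$. Then $\lambda\mapsto G(\lambda t)/M(\lambda t)$ is entire for every $t$.

Given $t^0$, choose a circle $|\lambda|=\varrho>1$ on which $M(\lambda t^0)\ne0$. For $t$ near $t^0$, the function

$$H(t)=\frac1{2\pi i}\oint_{|\lambda|=\varrho}\frac{G(\lambda t)}{M(\lambda t)}\,\frac{d\lambda}{\lambda-1}$$

is holomorphic and satisfies $G=MH$. Hence $H$ extends to an entire function.

It remains to prove that $G=MH$ with $H$ entire implies $g\perp\mathcal U$. Since the functions (6) belong to $\mathcal U$, both claims of the theorem will follow.

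**Step 2: a pointwise bound on $H$.** Let $r=\|t\|$ be large and let $1/2\le\rho<1$. Apply Lemma 2 to $f(\lambda)=M(\lambda t/r)$. We may take $E=o(r^2)$, uniformly in the direction of $t$. Comparing $U(\rho r)$ with $U(r)$ and with $U(0)$ gives

$$U(\rho r)\ge\log|M(t)|-L-(1-\rho)\,o(r^2),\qquad U(\rho r)\ge-o(r^2). \tag{18}$$

The $o(r^2)$ terms do not depend on $\rho$.

Let $\varrho$ attain the maximum that defines $U(\rho r)$. Let $\langle\cdot\rangle$ denote the mean over the annulus

$$\{\rho t+\lambda t/r:\ \varrho\le|\lambda|\le3\varrho/2\}.$$

The function $\log|H|$ is subharmonic on this complex line, and circle means of $\log|G|$ increase with the radius. Hence

$$\log|H(\rho t)|\le\langle\log|G|\rangle-U(\rho r)-L\varrho^2.$$

The bounds on $\varphi$ in Section A.1 give $\langle\varphi\rangle\le\varphi(\rho t)+C_0\varrho^2$, where $C_0\ge1$ does not depend on $L$. Choose $2L=C_0+1$. By Jensen's inequality,

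$$|H(\rho t)|^2e^{-\varphi(\rho t)}\le e^{-2U(\rho r)}e^{-\varrho^2}\langle|G|^2e^{-\varphi}\rangle\le e^{-2U(\rho r)}\,\Phi(\rho t), \tag{19}$$

where

$$\Phi(t')=\int_{|\lambda|\le3\|t'\|/4}e^{-4|\lambda|^2/9}\,\big(|G|^2e^{-\varphi}\big)\Big(t'+\lambda\frac{t'}{\|t'\|}\Big)\,d\lambda$$

and $d\lambda$ is area measure.

For fixed $\lambda$, consider the map $t'\mapsto t'+\lambda t'/\|t'\|$ on $\|t'\|\ge4|\lambda|/3$. It rotates each sphere by a unimodular scalar. It changes the radius from $r'$ to $|r'+\lambda|\ge r'/4$, with derivative at least $1/7$. The map is therefore injective, and its Jacobian is bounded below. By Fubini's theorem,

$$\int\Phi\le C\|G\|_p^2. \tag{20}$$

**Step 3: dilation.** Strong convexity of the first term of $\varphi$ gives an $\eta>0$ such that

$$\varphi(u)-\varphi(\rho u)\ge4\eta(1-\rho)\|u\|^2-C$$

for all real $u$ and all $\rho\in[1/2,1)$. Define

$$H_\rho(t)=H(\rho t)\,e^{\eta(1-\rho)\,t\cdot t}.$$

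Since $\mathrm{Re}(t\cdot t)=\|\mathrm{Re}\,t\|^2-\|\mathrm{Im}\,t\|^2$, inequality (19) implies

$$|H_\rho(t)|^2e^{-\varphi(t)}\le Ce^{-2\eta(1-\rho)r^2-2U(\rho r)}\,\Phi(\rho t). \tag{21}$$

Use the second bound in (18), together with (16) and (20). It follows that $H_\rho\in\mathcal F_q$ for each fixed $\rho<1$.

Now use the first bound in (18). Outside a ball that does not depend on $\rho$, it gives

$$|M(t)H_\rho(t)|^2e^{-\varphi(t)}\le C\,\Phi(\rho t).$$

Inside that ball, the functions $MH_\rho$ are uniformly bounded. Hence $\sup_\rho\|MH_\rho\|_p<\infty$.

**Step 4: passage to the limit.** By Lemma 1, $H_\rho(t)=\mathrm E[k_\rho(Y)e^{t\cdot Y}]$ for some $k_\rho\in L^2(q)$. The function $g_\rho=\mathrm E[k_\rho(Y)\mid X]$ is orthogonal to $\mathcal U$, and its transform is $MH_\rho$.

By Step 3, the $g_\rho$ are bounded in $L^2(p)$. Their transforms converge pointwise to $G$ as $\rho\uparrow1$. The exponentials span a dense subspace of $L^2(p)$, so $g_\rho\to g$ weakly. Therefore $g\perp\mathcal U$. ∎

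## Appendix B: Proof of Theorem 4

Rescale the output to $\xi'=\xi/\alpha=s+n'\in\mathbb R^2$. The noise $n'$ has the density $\gamma_v$ of $\mathcal N(0,vI_2)$, where $v=1/(2S)$. The identity $1-\beta=\alpha^2\mathrm E\|\Pi\xi'\|^2$ from Section 3 uses only the Gaussianity of $n$. Since $\kappa_B-1=(1-\beta)/\beta$, it suffices to show that

$$v^{-1}\log\mathrm E\|\Pi\xi'\|^2\to-r_0^2\qquad(v\to\infty).$$

*Lower bound.* Take a zero $\tau$ of $M_s$ with $\|\tau\|=r_0$. Let $j$ be the order of the zero of $M_s(\lambda\tau)$ at $\lambda=1$. The function

$$f=\partial_\lambda^{j-1}\exp\big(\lambda\tau\cdot\xi'-\lambda^2v\,\tau\cdot\tau/2\big)\Big|_{\lambda=1}$$

has zero conditional mean given $n'$. Therefore

$$\mathrm E[(\tau\cdot\xi')f]=\mathrm E[(\tau\cdot s)f]=\partial_\lambda^jM_s(\lambda\tau)\big|_{\lambda=1},$$

which is nonzero and does not depend on $v$. For $v\ge1$,

$$\mathrm E|f|^2=\partial_\lambda^{j-1}\partial_{\lambda'}^{j-1}\Big[M_s(\lambda\tau+\lambda'\tau^*)\,e^{v\lambda\lambda'r_0^2}\Big]_{\lambda=\lambda'=1}\le Cv^{2j-2}e^{vr_0^2}.$$

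The Cauchy–Schwarz inequality gives $\mathrm E\|\Pi\xi'\|^2\ge cv^{2-2j}e^{-vr_0^2}$.

*Upper bound.* Fix $r<r_0$. Let $P$ be the Taylor polynomial of $\partial_1\log M_s$ of degree $k-1$, and put $\Psi=\partial_1M_s-M_sP$.

Cauchy's estimates on a ball of radius between $r$ and $r_0$ bound the Taylor remainder by $C(\|\tau\|/r)^k$ for $\|\tau\|\le r$. They bound $P$ by the same expression for $\|\tau\|\ge r$. By (A1),

$$|\Psi(\tau)|\le C(\|\tau\|/r)^ke^{\|\tau\|^2/2}\qquad(\tau\in\mathbb C^2),$$

with $C$ independent of $k$.

Choose the polynomial $\tilde P$ with $\mathrm E[\tilde P(n')e^{\tau\cdot n'}]=P(\tau)e^{v\tau\cdot\tau/2}$, and let $g=\mathrm E[s_1-\tilde P(n')\mid\xi']$. Then $\Pi g=\Pi\xi'_1$, and $\mathrm E[ge^{\tau\cdot\xi'}]=\Psi(\tau)e^{v\tau\cdot\tau/2}$.

By Jensen's inequality, the density $p_{\xi'}$ is at least $e^{-1/(2v)}\gamma_v$. The Bargmann isometry [21] gives

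$$\int\frac{(g\,p_{\xi'})^2}{\gamma_v}=\frac{v^2}{\pi^2}\int_{\mathbb C^2}|\Psi(\tau)|^2e^{-v\|\tau\|^2}d\tau.$$

For $v\ge2$, it follows that

$$\mathrm E|\Pi\xi'_1|^2\le\mathrm Eg^2\le C\frac{(k+1)!}{((v-1)r^2)^k}.$$

With $k=\lfloor(v-1)r^2\rfloor$, Stirling's formula bounds this by $Cv^{3/2}e^{-vr^2}$. The second coordinate is treated in the same way. Letting $r\uparrow r_0$ completes the proof. ∎

## References

[1] V. Kautský, Z. Koldovský, P. Tichavský, and V. Zarzoso, "Cramér-Rao bounds for complex-valued independent component extraction: Determined and piecewise determined mixing models," *IEEE Trans. Signal Process.*, vol. 68, 2020; arXiv:1907.08790.

[2] Z. Koldovský and P. Tichavský, "Gradient algorithms for complex non-Gaussian independent component/vector extraction, question of convergence," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[3] Z. Koldovský, V. Kautský, P. Tichavský, J. Čmejla, and J. Málek, "Dynamic independent component/vector analysis: Time-variant linear mixtures separable by time-invariant beamformers," *IEEE Trans. Signal Process.*, vol. 69, 2021.

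[4] J. Čmejla, Z. Koldovský, V. Kautský, and T. Adalı, "Dynamic independent component extraction with blending mixing vector: Lower bound on mean interference-to-signal ratio," arXiv:2212.01178.

[5] J. Eriksson and V. Koivunen, "Complex random vectors and ICA models: Identifiability, uniqueness, and separability," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[6] N. Goyal, S. Vempala, and Y. Xiao, "Fourier PCA and robust tensor decomposition," in *Proc. STOC*, 2014.

[7] É. Gassiat, S. Le Corff, and L. Lehéricy, "Deconvolution with unknown noise distribution is possible for multivariate signals," *Ann. Statist.*, vol. 50, 2022.

[8] S. Amari and J.-F. Cardoso, "Blind source separation: Semiparametric statistical approach," *IEEE Trans. Signal Process.*, vol. 45, 1997.

[9] A. Chen and P. J. Bickel, "Efficient independent component analysis," *Ann. Statist.*, vol. 34, 2006.

[10] P. J. Bickel, C. A. J. Klaassen, Y. Ritov, and J. A. Wellner, *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins Univ. Press, 1993.

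[11] S. Bonhomme, "Functional differencing," *Econometrica*, vol. 80, 2012.

[12] W. Xiao, Y. Fang, H. Chen, S. Jia, V. D. Calhoun, and Y. Bi, "Identifiable but hard to estimate: Rotation in equally spaced overcomplete ICA," arXiv:2611.11852, 2026.

[13] B. Malgrange, "Existence et approximation des solutions des équations aux dérivées partielles et des équations de convolution," *Ann. Inst. Fourier*, vol. 6, 1956.

[14] D. J. Newman and H. S. Shapiro, "Certain Hilbert spaces of entire functions," *Bull. Amer. Math. Soc.*, vol. 72, 1966.

[15] Y. Belov and A. Borichev, "The Newman–Shapiro problem," arXiv preprint, 2017.

[16] M. Carrasco and J.-P. Florens, "Generalization of GMM to a continuum of moment conditions," *Econometric Theory*, vol. 16, 2000.

[17] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge Univ. Press, 1998.

[18] E. W. Barankin, "Locally best unbiased estimates," *Ann. Math. Statist.*, vol. 20, 1949.

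[19] E. M. Stein and G. Weiss, *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton Univ. Press, 1971.

[20] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford Univ. Press, 1986.

[21] V. Bargmann, "On a Hilbert space of analytic functions and an associated integral transform," *Comm. Pure Appl. Math.*, vol. 14, 1961.
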